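# Critical States for Decision Trees in MDPs: A Helly Theorem with the Exact Growth Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deductive synthesis of decision trees for Markov decision processes (MDPs) relies on *critical states*: sets of states that show that a policy has no decision tree of depth $k$. We ask how many states such an explanation can need. With $d$ integer variables, $2(2d)^k$ states always suffice, whatever the number of states, actions and variable values. Our main result is that this growth rate is exact. For every $d\ge 2$, there is a policy with two actions for which every explanation contains $(2d)^k/k^{O(\log^2 d)}$ states. Already with two variables, refuting balanced trees with $L$ leaves can thus take almost $L^2$ states. The same bounds hold for the number of subfamilies that abstraction refinement needs to remove one spurious policy. They also determine the Helly number of depth-$k$ decision trees in every fixed dimension, up to a factor polynomial in $k$.

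## 1 Introduction

Decision trees (DTs) are a compact and readable format for MDP policies. Andriushchenko, Češka, Junges and Macák [1] synthesize optimal DTs of bounded depth by abstraction refinement. Their tool dtPaynt solves an abstract MDP and asks an SMT solver whether some tree implements the resulting policy. If none does, the solver returns an unsatisfiable core. The states in this core, called critical, guide the next refinement. *This paper determines how many critical states are needed in the worst case.*

*Illustrative example.* Take a grid with variables $x,y$ and a policy that plays action $0$ in $(0,1)$ and $(1,0)$, and action $1$ in $(2,1)$ and $(1,2)$. No DT of depth 1 implements it. A test on $y$ cannot separate $(0,1)$ from $(2,1)$, and a test on $x$ cannot separate $(1,0)$ from $(1,2)$. After any one state is removed, a single test suffices. The explanation therefore needs four states, one for each variable and each side of the test. The question is whether this factor of four can recur at every level of a deep tree, although the same two variables are tested again and again.

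*Problem setup.* Let $\mathrm{crit}(k,d)$ be the least number such that, in every MDP with $d$ variables, every policy without a DT of depth $k$ has a critical set of at most that size. It is not immediate that this number is finite, since a variable may take arbitrarily many values.

*State-of-the-art.* The experiments in [1] often produce very small cores, but no bound independent of the MDP is given. Counting leaves shows that $\mathrm{crit}(k,d)\ge 2^k+1$: place states with alternating actions on a line. One might expect the truth to be close to this. For halfspaces, the corresponding number exceeds the VC dimension by one [4], and the VC dimension of a tree with $L$ leaves is $O(L\log(Ld))$ [8]. We know of no earlier determination of the growth rate for DTs, even for $d=2$.

*Our approach.* The upper bound comes from a short recursion that chooses a variable and a side at each level, and so visits $(2d)^k$ boxes. For the lower bound, we build an instance in which a $1/\mathrm{poly}(k)$ fraction of these boxes contribute different indispensable states. A box has only $2d$ faces, so the sequence of choices must be stored in the positions of these faces. We check the stored information with a sorting network made of labelled points. We also move it repeatedly into a single coordinate, which keeps later networks small.

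*Contributions.* For all $k\ge1$ and $d\ge2$, with $\lambda=1+2\log_2 d$, we prove
$$(2d)^{\,k-\lambda(3+2\ln k)}\ \le\ \mathrm{crit}(k,d)\ \le\ 2(2d)^k .$$
For fixed $d$ and $L=2^k$ leaves, the answer is $L^{1+\log_2 d}$ up to a polylogarithmic factor. The lower bound uses two actions that are available everywhere, so it also holds for ordinary binary classification. The upper bound extends to all the restricted families of trees that arise during refinement. We derive matching bounds for removing a spurious policy, and a policy mapping algorithm that runs in expected linear time for a fixed tree shape.

## 2 Background and Problem Statement

An MDP has a finite set $S$ of states, an initial state, a finite set $Act$ of actions, and a successor distribution for every state and every action available in it. States are valuations of integer variables $v_1,\dots,v_d$, so $S\subseteq\mathbb Z^d$. As in [1], every state offers an action $\alpha_{\rm rand}$ that picks an available action uniformly at random. A *policy* $\sigma$ is a partial map from states to available actions. Its *value*, when defined, is its probability of reaching the goal.

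### 2.1 Representing Policies as Decision Trees

A DT is a binary tree with a test $v\le\theta$ at each inner node and an action at each leaf. A state moves left if it satisfies the test. It plays the action of the leaf that it reaches, or $\alpha_{\rm rand}$ if that action is unavailable. The DT is *correct* at $s$ if it plays $\sigma(s)$ there, and *wrong* at $s$ otherwise. A *$k$-DT* has depth at most $k$. A policy is *$k$-implementable* if some $k$-DT is correct on its whole domain.

**Definition 1 (Parameterization set [1]).** A parameterization set $\mathcal F$ over a binary tree $T$ assigns finite nonempty *domains* to the nodes: a set $V_n$ of variables and a set $\Theta_n$ of bounds to each inner node $n$, and a set $A_\ell$ of actions to each leaf $\ell$. Its members are the DTs obtained by choosing one element from every domain. A *split* partitions one domain into two parts, and thereby partitions $\mathcal F$.

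The *full* set over $T$ allows all variables, all bounds that occur as a value in some state, and all actions, including $\alpha_{\rm rand}$. We write $\mathcal F_k$ for the full set over the complete tree of depth $k$. Every $k$-DT behaves on $S$ like a member of $\mathcal F_k$.

**Definition 2 (Critical set).** A subset $Y$ of the domain of $\sigma$ is *critical* for $\mathcal F$ if every DT in $\mathcal F$ is wrong at some state of $Y$.

The states of any unsatisfiable core in the encoding of [1] form a critical set. Conversely, the constraints of a critical set, together with the domain constraints, form an unsatisfiable core.

### 2.2 Problem Statement

> **Critical-set problem:** Find the least number $\mathrm{crit}(k,d)$ such that, in every MDP with $d$ variables, every policy that is not $k$-implementable has a critical set for $\mathcal F_k$ with at most $\mathrm{crit}(k,d)$ states.

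## 3 Bounding the Number of Critical States

We say that a state *refutes* a parameterization set if all its DTs are wrong at that state. For a leaf $\ell$, put $a_\ell=2$ if $\alpha_{\rm rand}\in A_\ell$ or $\sigma$ never plays $\alpha_{\rm rand}$. Otherwise, put $a_\ell=|A_\ell|$. Define
$$U(\mathcal F)=\sum_{\text{leaves }\ell}a_\ell\prod_{n\text{ above }\ell}|V_n| .$$

**Theorem 1.** *(Proof in App. A.1.) Let $Y$ be critical for $\mathcal F$. Some sequence of splits partitions $\mathcal F$ into at most $U(\mathcal F)$ parts, each refuted by a state of $Y$. Hence $Y$ has a critical subset of size at most $U(\mathcal F)$. In particular, $\mathrm{crit}(k,d)\le2(2d)^k$.*

The proof uses a monotonicity that also underlies the binary searches in [7,10]. Raising the bound at the root can only make the task of the left subtree harder and that of the right subtree easier. For each variable, only two bounds therefore need an explanation.

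When there are many variables, a simple example shows that the exponent of $d$ is right.

**Proposition 1.** *(Proof in App. A.2.) If $d>k\ge1$, then $\mathrm{crit}(k,d)\ge\binom dk+1$.*

This example needs a fresh variable at every level. The next section treats deep trees over few variables.

## 4 Policies with Large Critical Sets

**Theorem 2.** *(Proof in App. A.8.) Let $k\ge1$, $d\ge2$ and $\lambda=1+2\log_2d$. There is an MDP with $d$ variables, and with two everywhere available actions besides $\alpha_{\rm rand}$, whose optimal policy is not $k$-implementable and in which at least*
$$(2d)^{\,k-\lambda(3+2\ln k)}$$
*states belong to every critical set for $\mathcal F_k$.*

For example, $4^{k-9}/k^9\le\mathrm{crit}(k,2)\le2\cdot4^k$.

We construct a finite set $X\subseteq\mathbb R^d$ with labels in $\{0,1\}$ and allow real bounds in tests. Replacing coordinates by their ranks yields integers at the end. We write $x=v_1$ and $y=v_2$. A *box* is a product of closed bounded intervals. A *face* of a box is the subset on which one variable is minimal, or the subset on which it is maximal.

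### 4.1 The Frame

The *frame* is the complete binary tree of depth $k-3$. Its leaves are called *cells* and are numbered $0,1,\dots$ from left to right. A node $n$ has height $h(n)$, where cells have height 0. An inner node $n$ has children $n^-$ and $n^+$.

Cell $i$ is assigned the interval $J_i=[2i,2i+1]$. For a node $n$, let $J_n$ be the smallest interval containing the intervals of all cells below $n$. The *gap* $G_n$ is the open interval between $J_{n^-}$ and $J_{n^+}$. Every point of $X$ will be *owned* by one cell, and $X_n$ denotes the points owned by cells at or below $n$.

Each inner node will be declared *free* or *narrow*. A *regular test* at $n$ is a test $v\le\theta$ with $\theta\in G_n$, where $v=x$ is required if $n$ is narrow. A point *can reach* $n$ if, at every proper ancestor of $n$, some regular test sends it towards $n$. Regular tests only describe the trees that we build. All claims of non-implementability concern arbitrary DTs.

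**Definition 3 (Blocked box, decisive point).** A box $B$ is *blocked* at $n$ if no $(h(n)+3)$-DT is correct on $X_n\cap B$. A point $s\in X_n\cap B$ is *decisive* if some $(h(n)+3)$-DT is correct at all points of $X$ that can reach $n$, except possibly $s$ and the points of $X_n\setminus B$. The set of decisive points is $D(n,B)$.

Both notions depend on $B$ only through $X_n\cap B$, and a box that contains a blocked box is blocked. The tree that witnesses decisiveness must also handle points owned elsewhere. This allows us to combine such trees.

**Lemma 1 (Gluing).** *(Proof in App. A.3.) Let $v\le p$ be a regular test at $n$. Put $B^-=B\cap\{v\le p\}$ and $B^+=B\cap\{v\ge p\}$.*

*(a) If $B^-$ is blocked at $n^-$ and $B^+$ is blocked at $n^+$, then no $(h(n)+3)$-DT whose root tests $v$ is correct on $X_n\cap B$.*

*(b) If $D(n^-,B^-)$ and $D(n^+,B^+)$ each contain a point with $v=p$, then both sets are contained in $D(n,B)$.*

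### 4.2 Cells

The parent of every cell will be narrow. We call its children a *left cell* and a *right cell*.

*Input.* Cell $i$ receives two finite sets of intervals containing $J_i$, the *plain* and the *guarded* intervals. Within each set, no two distinct intervals are nested, so each set is ordered from left to right. The cell also receives a *guard* $\kappa\in\mathbb R^{d-1}$, which may be omitted if there are no guarded intervals. All coordinates of $\kappa$ are at most $\min J_i$ for a left cell, and at least $\max J_i$ for a right cell. The inputs of all cells together will satisfy two conditions.

- **(C1)** No endpoint of an interval lies in any $J_j$ of a cell $j$, and no coordinate of a guard lies in the interior of such a $J_j$.
- **(C2)** If $a$ is the parent of cells $i$ and $i+1$, then the endpoints lying in $G_a$ are exactly the right endpoints of cell $i$ and the left endpoints of cell $i+1$.

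*Points.* A left cell $i$ owns the following points.

1. **Skeleton.** Eight points $z_1,\dots,z_8$ lie in the interior of $J_i^d$ and have labels $0,1,0,1,0,1,0,1$. From $z_1$ to $z_2$, both $x$ and $y$ increase. In each step from $z_2$ to $z_7$, only $y$ increases. From $z_7$ to $z_8$, only $x$ increases. All other coordinates are constant.
2. **Ends.** Each interval $I=[l,u]$ has a *left end* with $x=l$ and label 0, and a *right end* with $x=u$ and label 1. Both have the same height $y=y_I$ and agree with the skeleton on $v_3,\dots,v_d$. Guarded intervals have $y(z_1)<y_I<y(z_2)$, and plain intervals have $y(z_3)<y_I<y(z_4)$. Within each set, $y_I$ strictly decreases from left to right.
3. **Guard point.** If there is a guard, the point $(x(z_2),\kappa)$ has label 0.

For a right cell, we reflect the input through the centre of $J_i^d$, build a left cell, and reflect back. Its left ends therefore have label 1, and its right ends have label 0. By (C1), all these points are distinct, also across cells.

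**Lemma 2 (Cells).** *(Proof in App. A.4.) Let $I$ be an interval of cell $i$, and let $R\supseteq J_i^{d-1}$ be a box. Assume one of the following.*

*(i) $I$ is guarded, $\kappa\in R$, and $I$ contains no plain interval.*

*(ii) $I$ is plain, and if $I$ contains a guarded interval, then $\kappa\notin R$.*

*Then $I\times R$ is blocked at $i$, and both ends of $I$ belong to $D(i,I\times R)$. In case (i), so does the guard point.*

Intuitively, a plain interval is always an obstruction, whereas a guarded interval is one only in boxes that contain the guard point.

### 4.3 Rounds

The inputs of the cells are produced recursively. A *round* starts at a node $n$ with $h(n)\ge\lambda+3$. It receives intervals $I_1,\dots,I_\tau$ that contain $J_n$. Their left endpoints and their right endpoints strictly increase, and they avoid the intervals $J_j$ of all cells. Put
$$b=\lfloor (h(n)-3)/\lambda\rfloor\ge1,\qquad N=d^b .$$

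*Free levels.* The nodes at distance $0,\dots,b-1$ below $n$ are free. For a node $n'$ at distance $j\le b$ and a word $\beta$ of $j$ variables, we define a box $B_\beta(n')\supseteq J_{n'}^d$. The empty word at $n$ gets $I_1\times J_n^{d-1}$.

For each free node $n'$, fix a strictly increasing map $\varphi_{n'}\colon\mathbb R\to G_{n'}$. If $v$ has range $[l,u]$ in $B_\beta(n')$, define the *pivot* $p=\varphi_{n'}(l+u)$ and put
$$B_{\beta v}(n'^-)=B_\beta(n')\cap\{v\le p\},\qquad B_{\beta v}(n'^+)=B_\beta(n')\cap\{v\ge p\}.$$

**Lemma 3 (Incomparability).** *(Proof in App. A.5.) If $\beta\ne\beta'$, then $B_\beta(n')\not\subseteq B_{\beta'}(n')$.*

For $1\le t\le\tau$, define $B_{\beta,t}(n')$ by the same sequence of cuts, but start from $I_t\times J_n^{d-1}$ and replace every pivot $p$ on $x$ by $p+\varepsilon t$. Choose $\varepsilon>0$ so small that all pivots stay in their gaps and $\varepsilon\tau$ is less than the distance between any two distinct pivots.

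The rest of the round is carried out separately at each node $c$ at distance $b$ below $n$. Write
$$B_\beta(c)=[l_\beta,u_\beta]\times R_\beta,\qquad B_{\beta,t}(c)=[l_{\beta,t},u_{\beta,t}]\times R_\beta .$$
The numbers $l_{\beta,t}$ are ordered, including ties, as the pairs $(l_\beta,t)$ are ordered lexicographically. The same holds for $u_{\beta,t}$ and $(u_\beta,t)$.

*Sorting.* The left and right endpoints order the $N$ words differently, and a single cell can bridge only a small difference. We therefore connect the two orders by small steps. A *corner* is the coordinatewise minimum (a *lower corner*) or maximum (an *upper corner*) of some $R_\beta$. There are at most $2N$ corners.

**Definition 4 (Step).** A *step* from a total preorder $\preceq$ on the words to a total preorder $\preceq'$ consists of a corner $\kappa$ and a set $C\subseteq\{\beta:\kappa\in R_\beta\}$. Whenever $\beta\preceq\beta'$ and $\beta'\preceq'\beta$, one of the following must hold.

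- **(S1)** The two words are tied in both preorders, and both or neither belong to $C$.
- **(S2)** $\beta'\in C$ and $\kappa\notin R_\beta$.

An *idle step* has equal preorders, no corner, and $C=\emptyset$.

**Lemma 4 (Sorting).** *(Proof in App. A.6.) There are three consecutive phases, each of at most $N^2$ steps, that lead from the preorder given by $l_\beta$ to the preorder given by $u_\beta$. The first phase ends in a linear order. For each word $\beta$ and each corner $\kappa\in R_\beta$, some step has corner $\kappa$ and $\beta\in C$.*

The number of steps does not depend on $\tau$. This is what makes the recursion efficient.

*Slots.* Let $c_1,\dots,c_4$ be the grandchildren of $c$, from left to right. Their height is
$$h'=h(n)-b-2\ \ge\ 1+2b\log_2d,$$
so each has at least $N^2$ sibling pairs of cells below it. If $h'\ge\lambda+3$, a new round starts at $c_2$. All inner nodes in the subtree of $c$ that lie outside this new round's subtree are narrow. The *slots* of $c$ are the cells below $c$ outside that subtree, together with $c_2$ if it starts a round.

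We assign the three phases, from left to right, to the sibling pairs below $c_1$, $c_3$ and $c_4$, respectively. Each step takes one pair. It is performed by the left cell if its corner is a lower corner, and by the right cell otherwise. All remaining slots perform idle steps. Thus each *boundary* between consecutive slots, which is the gap of a narrow node, carries a preorder. At and below $c_2$, this preorder is linear.

*Tokens.* Call the pairs $(\beta,t)$ *proper tokens*. At each boundary, give them positions in its gap, ordered first by the preorder on $\beta$ and then by $t$. Tied tokens get equal positions. At the outer left and right boundaries of the sequence of slots, use the positions $l_{\beta,t}$ and $u_{\beta,t}$.

Add two tokens $\bot$ and $\top$. At every boundary, including the outer ones, place $\bot$ slightly left of the leftmost position and $\top$ slightly right of the rightmost one, without entering or crossing the interval of any cell. For a slot or narrow node $n'$ of this construction, let $I_\gamma(n')$ be the interval between the positions of token $\gamma$ at the two boundaries of $n'$.

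A cell $i$ that is a slot receives all intervals $I_\gamma(i)$. The corner of its step is its guard. The intervals of tokens $(\beta,t)$ with $\beta\in C$ are guarded, and the others are plain. If $c_2$ starts a round, that round receives the intervals $I_\gamma(c_2)$, whose endpoints strictly increase. This completes the construction.

Let $w(n)=b+w(c_2)$ if new rounds are started, and $w(n)=b$ otherwise. This number depends only on $h(n)$.

**Lemma 5 (Rounds).** *(Proof in App. A.7.) Start a round at the root of the frame. Then the inputs of the cells satisfy the requirements of Sec. 4.2. For every round, with node $n$ and intervals $I_1,\dots,I_\tau$, each box $B_t=I_t\times J_n^{d-1}$ is blocked at $n$ and has a decisive point on every face. Moreover, there are pairwise disjoint sets $E_t\subseteq D(n,B_t)$ of size $(2d)^{w(n)}$.*

Each round multiplies the number of decisive points by $(2d)^b$ and uses $b+2$ levels. The height decreases geometrically, so only $O(\log d\cdot\log k)$ levels are lost in total. This gives Theorem 2.

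## 5 Consequences

### Q1: How fast do critical sets grow?

**Corollary 1.** *(Proof in App. A.9.) For every fixed $d\ge1$, $\lim_{k\to\infty}\mathrm{crit}(k,d)^{1/k}=2d$. For every fixed $k\ge1$, $\mathrm{crit}(k,d)=\Theta(d^k)$. Whenever $k+d\to\infty$,*
$$\log\mathrm{crit}(k,d)=(1+o(1))\,k\log(2d).$$

These are worst-case statements. In particular, Theorem 2 is informative only at depths well beyond those in the experiments of [1].

### Q2: What does it cost to remove one spurious policy?

The *family-MDP* $M(\mathcal F)$ of [1] enables an action in a state if some DT of $\mathcal F$ plays it there. Algorithm 1 of [1] examines one set $\mathcal F$ per iteration. It discards $\mathcal F$ if the optimal value of $M(\mathcal F)$ is at most that of a DT found earlier, or if a DT of $\mathcal F$ implements the computed optimal policy. Otherwise, it splits $\mathcal F$. The authors observe that a split need not remove the spurious policy from both parts. Our bounds show how many parts this can take.

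**Corollary 2.** *(Proof in App. A.9.)*

*(a) If $\sigma$ is not $k$-implementable, some sequence of splits partitions $\mathcal F_k$ into at most $2(2d)^k$ parts whose family-MDPs all exclude $\sigma$.*

*(b) For the policy of Theorem 2, every partition of $\mathcal F_k$ whose family-MDPs all exclude it has at least $(2d)^{k-\lambda(3+2\ln k)}$ parts. On that MDP, Algorithm 1 of [1] needs at least this many iterations, whatever splitting rule it uses.*

### Q3: Does the upper bound speed up policy mapping?

**Corollary 3.** *(Proof in App. A.9.) Fix a binary tree $T$, the number of variables and the number of actions. Given a policy, one can find a DT of shape $T$ that implements it, or a critical set of constant size, in expected time $O(|S|)$ at unit cost per comparison.*

The algorithms of [7,10] for a fixed number of nodes and variables have an additional polylogarithmic factor, whose exponent grows with the tree. The constant in Corollary 3 is large, and we do not claim a practical speed-up.

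## 6 Related Work

*Helly numbers in learning.* For two labels, the largest size of a finite minimal critical set is the *hollow star number* of Bousquet, Hanneke, Moran and Zhivotovskiy [4]. On finite domains it equals the *dual Helly number*, introduced by Kane, Livni, Moran and Yehudayoff [6] as the coVC dimension. These parameters govern the sample and communication complexity of proper learning. For halfspaces, intersection-closed classes and extremal classes, the hollow star number is at most the VC dimension plus one [4]. Theorem 2 shows that DTs behave differently already in the plane. Related quantities are the certificates of Hellerstein et al. [5] and the extended teaching dimension, which Black, Mazumdar, Saha and So [3] recently bounded for partitions into disjoint boxes. In their model, each label occupies a single box, whereas our construction shares two labels among all leaves.

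*Computing optimal DTs.* Ordyniak and Szeider [10] and Kobourov et al. [7] use the monotonicity behind Theorem 1 to bound running times. Forcing a test by two points that differ in one coordinate, as our skeletons do, is a standard device in hardness proofs such as that of [7]. The passage from a Helly theorem to an LP-type problem through a lexicographic objective follows Amenta [2].

## 7 Conclusion

The number of states needed to explain why a policy has no DT of depth $k$ is bounded independently of the size of the MDP, and its exponential growth rate is exactly $2d$. The same rate governs the refinement needed to remove one spurious policy. It remains open whether the polynomial gap can be closed, that is, whether $\mathrm{crit}(k,d)=\Theta((2d)^k)$ for fixed $d\ge2$.

## A Proofs

### A.1 Proof of Theorem 1

We use induction on the tree. Note that a critical set is nonempty.

Suppose that the tree is a leaf $\ell$. Each action in $A_\ell$ is wrong somewhere in $Y$, so $|A_\ell|$ parts suffice. If some $s\in Y$ has $\sigma(s)=\alpha\ne\alpha_{\rm rand}$, then $s$ refutes $A_\ell\setminus\{\alpha\}$, so two parts suffice. Otherwise, $\sigma$ plays $\alpha_{\rm rand}$ throughout $Y$. Then $\alpha_{\rm rand}\notin A_\ell$ because $Y$ is critical, and $a_\ell=|A_\ell|$.

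Now let the root $n$ be an inner node, and let $\mathcal F^-$ and $\mathcal F^+$ be the restrictions of $\mathcal F$ to its subtrees. Split $V_n$ into singletons. For each $v\in V_n$, split $\Theta_n$ into
$$P=\{\theta\in\Theta_n: Y\cap\{v\le\theta\}\text{ is critical for }\mathcal F^-\}\quad\text{and}\quad Q=\Theta_n\setminus P,$$
and ignore an empty part.

Every bound in $P$ sends the critical set $Y\cap\{v\le\min P\}$ to the left. By induction, this part splits into at most $U(\mathcal F^-)$ refuted parts.

The set $Y\cap\{v>\max Q\}$ is critical for $\mathcal F^+$. Otherwise, the test $v\le\max Q$ would join two subtrees into a DT that is correct on $Y$. Every bound in $Q$ sends this set to the right, so this part splits into at most $U(\mathcal F^+)$ refuted parts.

The total is at most $|V_n|\,(U(\mathcal F^-)+U(\mathcal F^+))=U(\mathcal F)$. Taking one refuting state per part gives a critical set. Finally, $U(\mathcal F_k)=2^k\cdot2\cdot d^k$. ∎

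### A.2 Proof of Proposition 1

Give label 1 to the all-ones vector, and label 0 to the indicator vector of every $k$-element set of variables. In a $k$-DT, the path of the all-ones vector tests at most $k$ variables. The indicator vector of a $k$-set containing them follows the same path, so the tree is wrong somewhere.

Without the all-ones vector, a single leaf suffices. Without the indicator vector of a set $K$, the conjunction of the variables in $K$ is correct. Hence the only critical set is the whole set. ∎

### A.3 Proof of Lemma 1

(a) Let the root test be $v\le\theta$. If $\theta\ge p$, the left subtree receives $X_{n^-}\cap B^-$. Otherwise, the right subtree receives $X_{n^+}\cap B^+$. In either case, that subtree is wrong somewhere.

(b) Let $s\in D(n^-,B^-)$, and choose $s'\in D(n^+,B^+)$ with $v(s')=p$. Join their witnessing trees by the test $v\le p$. Consider a point $q\ne s$ that can reach $n$ and is not in $X_n\setminus B$.

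If $v(q)\le p$, then $q$ can reach $n^-$ and is not in $X_{n^-}\setminus B^-$, so the left tree is correct at $q$. If $v(q)>p$, then $q\ne s'$, the point $q$ can reach $n^+$, and it is not in $X_{n^+}\setminus B^+$. So the right tree is correct at $q$. Hence $s\in D(n,B)$.

For $s\in D(n^+,B^+)$, argue symmetrically with a bound slightly below $p$, which acts on $X$ as the test $v<p$. Such a regular test exists because $X$ is finite and $G_n$ is open. ∎

### A.4 Proof of Lemma 2

By symmetry, let $i$ be a left cell, with parent $a$.

*The skeleton fixes the tree.* Consider a 3-DT that is correct on the skeleton. A leaf that receives $z_j$ and $z_{j'}$ with $j<j'$ also receives $z_{j+1}$, which lies coordinatewise between them and whose label differs from that of $z_j$. So the tree has eight leaves with one skeleton point each. Every test sends a prefix of the skeleton to the left, so the $j$-th leaf receives $z_j$.

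Let $\nu_j$ be the node that separates $z_j$ from $z_{j+1}$. It tests a variable $v$ in which they differ, with a bound in $[v(z_j),v(z_{j+1}))$. Thus $\nu_2,\dots,\nu_6$ test $y$, the node $\nu_7$ tests $x$, and $\nu_1$ tests $x$ or $y$. Conversely, every tree of this form, with the skeleton's labels at its leaves, is correct on the skeleton. In each such tree, the ends of plain intervals arrive at $\nu_3$. The ends of guarded intervals and the guard point arrive at $\nu_1$.

*The box is blocked.* It contains the skeleton and both ends of $I$, which have equal heights and different labels. In case (ii), $\nu_3$ cannot separate these ends. In case (i), $\nu_1$ must test $x$ to separate them. The guard point lies in the box and then shares a leaf with $z_2$, whose label is different.

*Points of other cells.* Every tree of the above form is correct at every point $q\notin X_i$ that can reach $i$. To see this, note that $x(q)\notin J_i$ and that $y(q)$ is not in the interior of $J_i$, by (C1). As $a$ is narrow, either $x(q)\in G_a$ or $x(q)<\min J_i$.

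In the first case, (C2) shows that $q$ is a left end of cell $i+1$. It has label 1 and $y(q)>\max J_i$, so it joins $z_8$ and is classified correctly.

In the second case, $q$ has label 0. Indeed, by (C2), a point of label 1 owned by a cell with parent $a'$ lies in $J_{a'}^d$. Among the cells, it can reach only the children of $a'$, and for $a'=a$ it has $x\ge\min J_i$. Now $q$ joins $z_1$ if $y(q)\le\min J_i$, whichever variable $\nu_1$ tests. It joins $z_7$ if $y(q)\ge\max J_i$. Both have label 0.

*Decisive points.* A *conflict* is a pair consisting of the left end of an interval $I'$ and the right end of an interval $I''$ from the same set, where both points lie in $I\times R$ and $y_{I'}\ge y_{I''}$. If a set has no conflict, a test on $y$ at its node ($\nu_1$ or $\nu_3$) classifies all its ends in the box correctly. Such a test at $\nu_1$ is also correct at the guard point.

In a conflict, $I'$ equals $I''$ or precedes it. Since $I$ contains the left endpoint of $I'$ and the right endpoint of $I''$, it contains both intervals. So in the set to which $I$ belongs, the only conflict consists of the two ends of $I$. It disappears if we exempt either end.

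The other set has no conflict, except possibly in case (ii) with $\kappa\notin R$. There the guard point is outside the box. We let $\nu_1$ test $x$, which is correct at all ends of guarded intervals. Hence both ends of $I$ are decisive.

In case (i), we can instead exempt the guard point and let $\nu_1$ test $x$. The plain intervals have no conflict, so the guard point is decisive too. ∎

### A.5 Proof of Lemma 3

We use induction on the length of the words. Suppose that $B_{\beta v}(n'^-)\subseteq B_{\beta'v'}(n'^-)$, and let $p$ and $p'$ be the respective pivots. If $v\ne v'$, the first box extends in variable $v'$ at least to $\max J_{n'}>p'$, which is impossible. So $v=v'$ and $p\le p'$.

Let $[l,u]$ and $[l',u']$ be the ranges of $v$ in $B_\beta(n')$ and $B_{\beta'}(n')$. The inclusion gives $l\ge l'$, as well as inclusion of the ranges of all other variables. If $\beta\ne\beta'$, the induction hypothesis therefore forces $u>u'$. Then $l+u>l'+u'$ and so $p>p'$, a contradiction. The argument at $n'^+$ is symmetric. ∎

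### A.6 Proof of Lemma 4

We use that $R_{\beta'}\subseteq R_\beta$ if and only if $R_\beta$ contains the lower and the upper corner of $R_{\beta'}$.

*Phase 1.* Start from the preorder given by $l_\beta$. For each corner $\kappa$ in turn, let $C=\{\beta:\kappa\in R_\beta\}$, and refine every tie class by placing the members of $C$ first.

This is a step. If $\beta\preceq\beta'$ and $\beta'\preceq'\beta$, the two words were tied before the refinement. Either they remain tied, which is (S1), or $\beta'\in C$ and $\beta\notin C$, which is (S2).

Words that are still tied after all corners have equal $l_\beta$ and equal $R_\beta$. Their boxes are nested, so the words coincide by Lemma 3. We have reached a linear order $<_1$. This phase also proves the last claim of the lemma.

*Phase 3.* Refine the preorder given by $u_\beta$ in the same way, but place the members of $C$ last. This ends in a linear order $<_3$. Phase 3 runs through these refinements backwards.

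Each backward move is a step. If $\beta\preceq\beta'$ in the finer preorder and $\beta'\preceq'\beta$ in the coarser one, the words are tied in the coarser one. Either they are tied in both, or $\beta\notin C$ and $\beta'\in C$.

*Phase 2.* Transform $<_1$ into $<_3$ by adjacent transpositions, swapping every inverted pair once. For a swapped pair, we have $\beta<_1\beta'$ and $\beta'<_3\beta$. Hence $[l_{\beta'},u_{\beta'}]\subseteq[l_\beta,u_\beta]$, and Lemma 3 gives $R_{\beta'}\not\subseteq R_\beta$. Choose the lower or upper corner $\kappa$ of $R_{\beta'}$ so that $\kappa\notin R_\beta$, and put $C=\{\beta'\}$. The only pair of distinct words to which Definition 4 applies is $(\beta,\beta')$, and it satisfies (S2).

Phases 1 and 3 have at most $2N$ steps each, and phase 2 has at most $\binom N2$. As $N\ge2$, these numbers are at most $N^2$. ∎

### A.7 Proof of Lemma 5

*The inputs are valid.* Every endpoint lies in a gap or outside the interval of the root. Every guard coordinate is a pivot or an endpoint of some $J_n$. This gives (C1). Since $R_\beta\supseteq J_c^{d-1}$, lower and upper corners are valid guards for left and right cells, respectively.

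Since $h'\ge3$, the parent $a$ of any cell is narrow, and both its children are slots. Endpoints at inner boundaries lie in the gaps of those boundaries. Endpoints at outer boundaries lie in gaps of free nodes, in gaps adjacent to a node that starts a round, or outside the interval of the root. None of these is $G_a$, which gives (C2).

Consider a cell $i$ and its step. The intervals of $\bot$ and $\top$ are not nested with those of any other token. If $I_{(\beta',t')}(i)\subseteq I_{(\beta,t)}(i)$, then $\beta\preceq\beta'$ and $\beta'\preceq'\beta$. Under (S1), we get $t\le t'\le t$, so the intervals coincide and belong to the same set. Under (S2), the inner interval is guarded, the outer one is plain, and $\kappa\notin R_\beta$.

Thus neither set contains distinct nested intervals. Moreover, Lemma 2 applies to $I_{(\beta,t)}(i)\times R_\beta$ for every proper token, and to $I_\gamma(i)\times J_i^{d-1}$ for $\gamma\in\{\bot,\top\}$.

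We prove the remaining claims by induction on the height at which the round starts. Fix a node $c$ at distance $b$ below $n$. For a slot or narrow node $n'$ in the construction at $c$, put
$$K_\gamma(n')=\begin{cases}I_\gamma(n')\times R_\beta&\text{if }\gamma=(\beta,t),\\ I_\gamma(n')\times J_{n'}^{d-1}&\text{if }\gamma\in\{\bot,\top\}.\end{cases}$$

*Slots.* At each slot, every box $K_\gamma$ is blocked and has decisive points on both $x$-faces. For cells, this is Lemma 2. For a round at $c_2$, it is the induction hypothesis. Here we use that every point of $X_{c_2}$ has all its coordinates other than $x$ in $J_{c_2}$. Enlarging $J_{c_2}^{d-1}$ to $R_\beta$ therefore adds no point of $X_{c_2}$.

*Narrow nodes.* Proceed upwards from the slots. We first show that every $K_\gamma(n')$ is blocked. Lemma 1(a), with $p$ the position of $\gamma$ in $G_{n'}$, excludes a root test on $x$. It also excludes a single leaf, which is equivalent to such a test with two equal leaves.

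Consider a root test $v\le\theta$ with $v\ne x$. By the placement of $\top$ and $\bot$, both $K_\top(n'^-)$ and $K_\bot(n'^+)$ are contained in $K_\gamma(n')$. If $\theta\ge\max J_{n'^-}$, the first box is sent entirely to the left. Otherwise, the second is sent entirely to the right. Both are blocked, so the tree is wrong somewhere.

For a proper token $\gamma$, Lemma 1(b) shows that $D(n',K_\gamma(n'))$ contains the decisive points of $\gamma$ at both children. These include points on both $x$-faces, so the argument continues up to $c$.

Thus $K_{(\beta,t)}(c)=B_{\beta,t}(c)$ is blocked and inherits the decisive points of its token at all slots. By Lemmas 2 and 4, these include guard points for the lower and the upper corner of $R_\beta$. Every face other than the $x$-faces contains one of these two points.

*Free nodes.* Again proceed upwards. At a free node $n'$, the cut of $B_{\beta,t}(n')$ on any variable $v$ has the halves $B_{\beta v,t}(n'^-)$ and $B_{\beta v,t}(n'^+)$. Both are blocked and have decisive points on all faces. By Lemma 1, applied to every $v$, the box $B_{\beta,t}(n')$ is blocked and inherits the decisive points of all $2d$ halves. Each of its faces contains a face of a half, and hence a decisive point.

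At $n$, we conclude that $B_t$ is blocked, has decisive points on all faces, and satisfies $D(n,B_t)\supseteq D(c,B_{\beta,t}(c))$ for all $c$ and $\beta$.

*Counting.* If $c_2$ starts a round, let $E_{c,\beta,t}$ be the set that the induction hypothesis assigns to the interval of token $(\beta,t)$. Otherwise, let it consist of the left end of this token's interval in the first cell below $c_2$.

For fixed $c$, these sets are pairwise disjoint. This follows from the induction hypothesis in the first case, and from the linearity of the order in the second. For different $c$, they are owned by different cells. Let $E_t$ be their union over the $2^b$ nodes $c$ and the $d^b$ words $\beta$. Then the sets $E_t\subseteq D(n,B_t)$ are pairwise disjoint and have size $(2d)^{w(n)}$. ∎

### A.8 Proof of Theorem 2

We first construct a labelled set $Y$ on which no $k$-DT is correct, and a subset $E$ of the claimed size such that, for each $s\in E$, some $k$-DT is correct on $Y\setminus\{s\}$.

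Note that $\lambda\ge3$. If $k<\lambda+6$, then $k<3\lambda$ and the claimed size is less than 1. We can take $2^k+1$ points with alternating labels on a line parallel to the $x$-axis.

Otherwise, start a round at the root of the frame, with the single interval $I_1=[-1,2^{k-2}]$. By Lemma 5, we can take $Y=X\cap B_1$ and $E=E_1$. It remains to estimate $w$.

Let $h_0=k-3,h_1,\dots,h_{\rho-1}$ be the heights at which successive rounds start, and let $b_j$ be their numbers of free levels. Put $h_\rho=h_{\rho-1}-b_{\rho-1}-2$, so that $3\le h_\rho<\lambda+3$. Since $b_j>(h_j-3)/\lambda-1$,
$$h_{j+1}=h_j-b_j-2<h_j\Big(1-\frac1\lambda\Big)+\frac3\lambda-1\le h_j\,e^{-1/\lambda}.$$
Hence $\rho\le\lambda\ln k$, and
$$w=\sum_{j<\rho}b_j=k-3-h_\rho-2\rho>k-6-\lambda-2\lambda\ln k\ge k-\lambda(3+2\ln k).$$

To obtain the MDP, replace all coordinates by their ranks and list $Y$ as $s_1,\dots,s_m$. Add a goal $s_{m+1}$ and a sink, both absorbing and with fresh valuations. The initial state is $s_1$. In $s_j$, the action equal to the label of $s_j$ leads to $s_{j+1}$, and the other action leads to the sink.

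The policy $\sigma$ that plays the labels on $Y$ has value 1. Any policy that deviates from it on $Y$ has value at most $1/2$. A leaf with action $\alpha_{\rm rand}$ is wrong at every state of $Y$, so $\sigma$ is not $k$-implementable. For $s\in E$, the set $Y\setminus\{s\}$ is not critical, so every critical set contains $s$. ∎

### A.9 Proofs of Corollaries 1–3

*Corollary 1.* All upper bounds follow from Theorem 1. For $d=1$, use $\mathrm{crit}(k,1)\ge2^k+1$. For $d\ge2$, the first claim follows from Theorem 2 and the second from Proposition 1.

For the third claim, there are two cases. If $k\ge(\log_2d)^2$, then $k\to\infty$ and $\lambda(3+2\ln k)=O(\sqrt k\log k)=o(k)$, so Theorem 2 applies. Otherwise, $d\to\infty$, and Proposition 1 gives $\mathrm{crit}(k,d)\ge(d/k)^k=(2d)^{(1-o(1))k}$. ∎

*Corollary 2.* The family-MDP of a part excludes $\sigma$ exactly when some state refutes that part. So (a) follows from Theorem 1. Conversely, one refuting state from each part of a partition gives a critical set. With Theorem 2, this proves the first claim of (b).

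The sets that the algorithm discards partition $\mathcal F_k$. The optimal value of each of their family-MDPs is at most the value of some $k$-DT, and hence at most $1/2$. All of them therefore exclude $\sigma$, which has value 1. Each discarded set takes one iteration. ∎

*Corollary 3.* We use the following result [9]. Let $\omega$ map the subsets of a finite set $H$ to a linear order. Assume that, for all $Y\subseteq Z\subseteq H$:

- $\omega(Y)\le\omega(Z)$;
- if $\omega(Y)=\omega(Z)$, then adding an element increases $\omega(Y)$ if and only if it increases $\omega(Z)$.

A *basis* of $Z$ is a minimal subset with the same value. If all bases have size bounded by a constant, then a basis of $H$ can be found with an expected $O(|H|)$ evaluations of $\omega$ on sets of constant size.

Let $H$ be the domain of $\sigma$. Order the members of the full set over $T$ lexicographically by their parameters. Let $\omega(Y)$ be the least member that is correct on $Y$, or $\infty$ if there is none. Both conditions hold, because adding $s$ increases a finite value exactly when that DT is wrong at $s$.

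The members smaller than a finite value $\omega(Y)$ form a union of parameterization sets, one for each parameter: fix the preceding parameters, and restrict this one to smaller values. If $\omega(Y)=\infty$, they form the full set. The set $Y$ is critical for each of these sets. Theorem 1 gives a critical subset of constant size for each, and the union of these subsets has value $\omega(Y)$. Thus all bases have constant size.

Finally, each bound in a finite $\omega(Y)$ is either the smallest value of any variable in $S$ or a coordinate of a state in $Y$. Otherwise, it could be lowered without changing the behaviour on $Y$. After one pass over $S$, we can therefore evaluate $\omega$ on a set of constant size in constant time. A basis of $H$ yields an implementing DT if its value is finite, and it is a critical set otherwise. ∎
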